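\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\skw}{skew}
\newcommand{\ntr}{\overline{\mathrm{tr}}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\epsilon}

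\title{On the Resolution of Nearly Tied Components in\\ Heteroscedastic Probabilistic PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heteroscedastic probabilistic principal component analysis (PCA) estimates $K$ components from groups of samples with different noise levels. Its likelihood is a sum of heterogeneous quadratic forms on the Stiefel manifold and can be maximized by the generalized power method (GPM). Existing guarantees need well separated signal strengths. We ask how well the components can be told apart when the strengths differ by order $d^{-1/2}$ and the sample sizes are proportional to the dimension $d$. We determine the exact asymptotic minimax risk and show that, as soon as there are two noise levels, neither maximum likelihood nor optimally weighted PCA attains it. Each of them diagonalizes a noisy copy of the $K\times K$ matrix of gaps. The efficient statistic is the average of the two copies with weights $r$ and $1-r$, where $r$ is the squared cosine between the estimated and true subspaces. It is obtained by multiplying each quadratic form by an explicit power of its signal strength. We also find the limiting error curve of GPM, which follows Brockett's flow on a time scale of $d$ iterations. The loss of efficiency is unbounded. In some two-group models the PCA initialization is almost exact, and GPM, while maximizing the likelihood, turns it into an almost uniformly random basis of the estimated subspace.
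\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is often applied to data pooled from sources of unequal quality. Heteroscedastic probabilistic PCA (HPPCA) \cite{HGBF} accounts for this by giving each group of samples its own noise variance. Suppose that the variances and the signal strengths $\lambda_1>\dots>\lambda_K$ are known. Then the maximum-likelihood estimator (MLE) of the matrix $Q$ of components maximizes a sum of $K$ different quadratic forms under an orthogonality constraint. Wang, Jiang, Liu and So \cite{WJLS} applied the generalized power method (GPM) to this non-convex problem. They proved that, from a PCA initialization, the iterates approach $Q$ geometrically up to a noise floor. Their error measure compares two frames column by column, so it concerns the individual components and not only their span. Their constants degenerate as two strengths approach each other, because the quadratic growth constant is at most of the order of the squared gap. The present paper studies this degenerate situation.

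\paragraph{Related works} One line of research on HPPCA concerns optimization. Besides \cite{WJLS}, it includes the semidefinite relaxation of \cite{GBB} and the recent proof in \cite{WCJB} that the landscape is benign once the sample size is large relative to the dimension and the inverse gaps. These works take the likelihood as given. A second line concerns statistical accuracy when the sample size is proportional to the dimension. Hong, Yang, Fessler and Balzano \cite{HYFB} found the optimal sample weights for PCA, which are those appearing in the likelihood, together with the resulting overlap $r$. Fundamental limits for one component are given in \cite{BR,ZM}. In these results the strengths are fixed as the dimension grows.

Near ties have been studied in other models. Gaps of order $n^{-1/2}$ lead to small Gaussian matrices in fixed-dimensional PCA \cite{PRV} and for deformed Wigner matrices \cite{KY}. Rates under small gaps and entrywise heteroscedastic noise appear in \cite{CWC}. The closest efficiency result is \cite{DJO}, which shows for spiked $F$-ratios that the top eigenvalue carries all the local information in the spectrum about one supercritical spike. In HPPCA, each noise level contributes its own sample covariance matrix, and it is not clear which combination of them carries the information. This raises a question that, as far as we know, has not been asked:
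\begin{quote}
When the signal strengths are nearly tied, how well can the components be told apart, and does maximizing the likelihood do this optimally?
\end{quote}

\paragraph{Our contributions} We answer this question for $K$ strengths within order $d^{-1/2}$ of a common value $\lambda$, for every finite set of noise levels and every $\lambda$ above the spectral threshold.

First, we show that the MLE and optimally weighted PCA find asymptotically the same subspace but different bases of it (Theorem~\ref{thm:law}). They diagonalize two $K\times K$ statistics $H_0$ and $H_\infty$, each of which is the matrix of gaps plus Gaussian noise.

Second, we show that all the information about the basis is carried by
\[
rH_0+(1-r)H_\infty ,
\]
and we deduce the exact minimax risk (Theorem~\ref{thm:minimax}). The noise variances $\sigma_0^2$ and $\sigma_\infty^2$ of the two estimators and the optimal variance $\sigma_*^2$ satisfy
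\begin{equation}\label{eq:intro}
\sigma_0^2-\sigma_*^2=\Big(\frac{1-r}{r}\Big)^2(\sigma_\infty^2-\sigma_*^2),
\end{equation}
and both sides are positive unless the noise is homoscedastic. The variance $\sigma_*^2$ is attained by multiplying the $k$-th quadratic form by $\lambda_k^{p_*}$, with an explicit exponent $p_*>0$.

Third, we determine the limiting trajectory of GPM for every step size (Theorem~\ref{thm:gpm}). For two components, GPM started at optimally weighted PCA passes through a minimax estimator and then leaves it. For any $K\ge2$, a small batch of very clean samples can make GPM destroy an almost exact initialization (Corollary~\ref{cor:collapse}).

\section{Preliminaries and Efficient-Excess Decomposition}

This section introduces the model and a family of estimators that contains the MLE. It then identifies the $K\times K$ statistics behind these estimators and splits their noise into two independent parts (Lemma~\ref{lem:decomp}).

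\subsection{Heteroscedastic probabilistic PCA with nearly tied strengths}

Fix $K\ge2$ and distinct variances $v_1,\dots,v_L>0$. We observe independent vectors
\[
y_{l,i}\sim\cN(0,\,Q\Lambda Q^\top+v_lI_d),\qquad l\in[L],\ i\in[n_l],
\]
where $Q=[q_1,\dots,q_K]$ is an unknown element of $\St(d,K)=\{X\in\mathbb R^{d\times K}:X^\top X=I\}$. Let $n=\sum_ln_l$. Throughout, $d\to\infty$, $n_l/d\to c_l\in(0,\infty)$, and
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_K)=\lambda I+\eps T,\qquad \eps=d^{-1/2}.
\]
The number $\lambda>0$ and the \emph{gap matrix} $T=\diag(t_1,\dots,t_K)$ are fixed and known, with $t_1>\dots>t_K$ and $\tr T=0$. As in \cite{WJLS}, frames that differ by column signs are identified, and the loss is
\[
d_F^2(X,Q)=\min_{s\in\{\pm1\}^K}\|X-Q\diag(s)\|_F^2=2K-2\sum_k|x_k^\top q_k|.
\]

For weights $w\in(0,\infty)^L$ and $\theta>0$, define
\[
C_l=\frac1{dv_l}\sum_iy_{l,i}y_{l,i}^\top,\qquad A[w]=\sum_lw_lC_l,\qquad w_l(\theta)=\frac{\theta}{\theta+v_l},\qquad A(\theta)=A[w(\theta)].
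\]
We write $A=A(\lambda)$. Primes denote derivatives in $\theta$ at $\theta=\lambda$. Up to terms free of $Q$, the log-likelihood is $\frac d2\sum_kq_k^\top A(\lambda_k)q_k$. For $p\in[0,\infty)$, let $\hat X_p$ be any global solution of
\begin{equation}\label{eq:fp}
\max_{X\in\St(d,K)}\ \sum_{k=1}^K(\lambda_k/\lambda)^p\,x_k^\top A(\lambda_k)x_k .
\end{equation}
Thus $\hat X_0$ is the MLE. Let $\hat X_\infty$ consist of the $K$ leading eigenvectors of $A$, which is optimally weighted PCA.

We assume that $\lambda$ is above the spectral threshold, that is, $\kappa:=\lambda^2\sum_lc_l/v_l^2>1$. Define $r\in(0,1)$ and $\chi$ by
\begin{equation}\label{eq:r}
\lambda^2(1-r)\sum_l\frac{c_l}{v_l(v_l+\lambda r)}=1,\qquad
\chi=\lambda^2(1-r)^2\sum_l\frac{c_l}{(v_l+\lambda r)^2}.
\end{equation}
The first equation is that of \cite{HYFB}. A termwise comparison gives $\chi<1-r$. The Cauchy--Schwarz inequality, applied to the first equation, gives
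\begin{equation}\label{eq:cs}
\kappa\ge1/\chi,\quad\text{with equality if and only if }L=1 .
\end{equation}
Finally, put
\begin{equation}\label{eq:sigma}
\begin{gathered}
\nu=\frac{r}{\lambda(1-r)},\qquad p_*=\frac{\chi}{1-\chi},\qquad
u_p=\frac{(1-r)(p-p_*)}{(1-r)p+rp_*},\qquad u_\infty=1,\\
\sigma_*^2=\frac{1/\chi-1}{\nu^2},\qquad \sigma_{\rm ex}^2=\frac{\kappa-1/\chi}{\nu^2},\qquad
\sigma_p^2=\sigma_*^2+u_p^2\sigma_{\rm ex}^2 .
\end{gathered}
\end{equation}

For a $K\times K$ matrix $H$, let $H^\circ=H-(\tr H/K)I$. If $H$ is symmetric, $\cU(H)$ is its matrix of eigenvectors, ordered by decreasing eigenvalue. The symbols $\cG,\cG_1,\cG_2$ denote traceless parts of independent $K\times K$ GOE matrices with off-diagonal variance $1$. The arrow $\Rightarrow$ denotes convergence in law. Other limits of random quantities are in probability, and $O_P,o_P$ refer to the operator norm. We discard events of vanishing probability without comment.

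\subsection{The leading block of a weighted sample covariance}

By orthogonal invariance we may take $Q=[I_K,0]^\top$ here. Split the $d\times n$ matrix with columns $y_{l,i}/\sqrt{v_l}$ into its first $K$ rows $S$ and its remaining rows $G$. Let $V$ and $W$ be the $n\times n$ diagonal matrices equal to $v_l$ and $w_l$ on group $l$. Then $G$ is standard Gaussian and independent of $S$. The rows of $S$ are independent, with covariances $\Sigma+\eps t_kV^{-1}$, where $\Sigma=I+\lambda V^{-1}$. Put $N=GWG^\top/d$ and $\ntr=\frac1d\tr$.

\begin{fact}[\cite{SB,SC,BS}; see \cite{NS} for free cumulants]\label{fact:mp}
The spectral distribution of $N$ converges to the law whose $j$-th free cumulant is $\sum_lc_lw_l^j$. The extreme eigenvalues of $N$ converge to the extreme points $b_-<b_+$ of its support. Off $[b_-,b_+]$, the function $\fm(z,w)=\lim\ntr(z-N)^{-1}$ satisfies
\begin{equation}\label{eq:mp}
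z=\frac1\fm+\sum_lc_l\beta_l,\qquad \beta_l=\frac{w_l}{1-\fm w_l}.
\end{equation}
If the right side of the first equation has negative derivative in $\fm$ at some $m\in(0,1/\max_lw_l)$, then its value $z$ there exceeds $b_+$ and $\fm(z,w)=m$.
\end{fact}

Let $\cB=\cB(z,w)=W+\frac1dWG^\top(z-N)^{-1}GW$. A tilde indicates evaluation at a second point $(\tilde z,\tilde w)$.

\begin{lemma}[\textbf{Resolvent traces}]\label{lem:traces}
Let $D$ be diagonal and equal to $D_l$ on group $l$. Then
\[
\ntr(D\cB)\to\sum_lc_lD_l\beta_l,\qquad
\ntr(D\cB D\tilde\cB)\to\sum_lc_lD_l^2\beta_l\tilde\beta_l+
\frac{\fm\tilde\fm\,(\sum_lc_lD_l\beta_l\tilde\beta_l)^2}{1-\fm\tilde\fm\sum_lc_l\beta_l\tilde\beta_l}.
\]
The first limit is uniform on a complex neighborhood of any real point with $z\notin[b_-,b_+]$. The second is uniform on a complex neighborhood of any real point with $z>b_+$ and $\tilde z>\tilde b_+$.
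\end{lemma}

\begin{proof}
First take real weights and large negative $z,\tilde z$. With $J=G^\top G/d$ we have $\cB=(W^{-1}-J/z)^{-1}$, so $\cB$ and $G\cB/\sqrt d$ are bounded. The normalized traces below have vanishing variance by the Gaussian Poincar\'e inequality. Write $\approx$ for equality up to $o_P(1)$. Let $\cX=\cB\tilde D\tilde\cB$, where $\tilde D$ is of the same form as $D$. We have
\[
\frac{\partial\cB}{\partial G_{ai}}=\frac1{dz}\cB(e_ie_a^\top G+G^\top e_ae_i^\top)\cB,\qquad 1+\frac{\ntr(J\cB)}z\approx z\fm .
\]
Gaussian integration by parts therefore gives
\[
\ntr(DJ\cB)\approx z\fm\,\ntr(D\cB),\qquad
\ntr(DJ\cX)\approx z\fm\,\ntr(D\cX)+\tilde z^{-1}\,\ntr(J\cX)\,\ntr(D\tilde\cB).
\]
The first relation and $W^{-1}\cB=I+J\cB/z$ prove the first limit. The second relation with $D=I$, together with \eqref{eq:mp}, gives $\ntr(J\cX)\approx z\tilde z\fm\tilde\fm\,\ntr\cX$. Since $W^{-1}\cX=\tilde D\tilde\cB+J\cX/z$, we obtain
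\[
\ntr(D\cX)\approx\sum_lc_lD_l\tilde D_l\beta_l\tilde\beta_l+\fm\tilde\fm\,(\ntr\cX)\sum_lc_lD_l\beta_l\tilde\beta_l .
\]
Solving for $\ntr\cX$ with $D=I$ and substituting back proves the second limit. By Fact~\ref{fact:mp}, the traces are analytic and locally bounded for $z\notin[b_-,b_+]$, $\tilde z\notin[\tilde b_-,\tilde b_+]$ and nearby complex weights. Vitali's theorem extends the limits as claimed.
\end{proof}

Given $w$, let $m=m(w)\in(0,1/\max_lw_l)$ be the unique number for which
\[
\pi_l=\frac{\lambda mc_l}{v_l}\cdot\frac{w_l}{1-mw_l}
\]
sums to one. For $j=0,1,2$, write $\langle\pi,\tilde\pi\rangle_j=\sum_l\pi_l\tilde\pi_l(v_l/\lambda)^j/c_l$. We call $w$ \emph{admissible} if $\langle\pi,\pi\rangle_2<1$. This is the derivative condition in Fact~\ref{fact:mp}, so $m=\fm(z(w),w)$ for some $z(w)>b_+$. For admissible weights, define
\[
\rho(w)=\frac{1-\langle\pi,\pi\rangle_2}{1+\langle\pi,\pi\rangle_1},\qquad
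\nu(w)=\frac{\rho(w)}{\lambda m(w)},\qquad
\cK(w,\tilde w)=\lambda^2\Big[\langle\pi,\tilde\pi\rangle_0-1+\frac{(1+\langle\pi,\tilde\pi\rangle_1)^2}{1-\langle\pi,\tilde\pi\rangle_2}\Big].
\]
Let $\Pi=\Pi(w)$ project onto the $K$ leading eigenvectors of $A[w]$, and set
\[
E(w)=\Pi Q(Q^\top\Pi Q)^{-1/2},\qquad Z(w)=E(w)^\top A[w]E(w),\qquad H(w)=\sqrt d\,Z(w)^\circ/\nu(w).
\]
The basis $E(w)$ depends on $Q$ and serves only in the analysis. Weighted PCA returns $E(w)\,\cU(H(w))$.

The eigenvalue and overlap limits in part (a) below are those of \cite{HYFB}. For part (b) we adapt the quadratic-form method of \cite{BY}, keeping track of the dependence on $w$.

\begin{proposition}[\textbf{Leading block}]\label{prop:block}
Let $w$ be admissible.\\
{\rm(a)} The $K$ leading eigenvalues of $A[w]$ tend to $z(w)$, the others lie within $o_P(1)$ of $[b_-,b_+]$, and $Q^\top E(w)\to\sqrt{\rho(w)}\,I$.\\
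{\rm(b)} Jointly at finitely many admissible points, and jointly with first derivatives in $w$, we have $H(w)\Rightarrow T+\cF(w)^\circ$. Here $\cF$ is a centered Gaussian field of symmetric matrices. Its entries $\cF_{jk}$, $j\le k$, are independent, with covariance kernels $(1+\mathbf 1_{j=k})\cK$.
\end{proposition}

\begin{proof}
The Schur complement formula gives
\[
Q^\top(z-A[w])^{-1}Q=\big(z-\tfrac1dS\cB S^\top\big)^{-1}=(\phi_dI-\eps\Psi)^{-1},
\]
where
\[
\phi_d=z-\ntr(\Sigma\cB),\qquad \Psi=\ntr(V^{-1}\cB)\,T+\eps\big(S\cB S^\top-\EE[S\cB S^\top\mid G]\big).
\]
The function $\Psi$ is analytic and has bounded second moments given $G$. By the mean value property, it is $O_P(1)$ locally uniformly in complex $(z,w)$. Lemma~\ref{lem:traces} and \eqref{eq:mp} give $\phi_d\to\phi=1/\fm-\lambda\sum_lc_l\beta_l/v_l$. This limit vanishes at $z(w)$. Differentiating $\phi$ and \eqref{eq:mp} in $\fm$ shows that $\partial_z\phi=1/\rho(w)$ there. Hence $\phi_d$ has a simple zero $z_d(w)\to z(w)$, which is analytic in $w$ and depends only on $G$.

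On a small fixed circle around $z(w)$ we have $(\phi_dI-\eps\Psi)^{-1}=I/\phi_d+\eps\Psi/\phi_d^2+O_P(\eps^2)$. Integrate this against $1$ and $z-z_d$. If $\Pi$ is the spectral projector associated with the circle, then
\[
Q^\top\Pi Q=\frac{I}{\partial_z\phi_d}+O_P(\eps),\qquad
Q^\top(A[w]-z_d)\Pi Q=\frac{\eps\Psi}{(\partial_z\phi_d)^2}+O_P(\eps^2),
\]
with the right sides evaluated at $z_d$. In particular, $\Pi$ has rank at least $K$. By interlacing, at most $K$ eigenvalues exceed $\|N\|$, so $\Pi=\Pi(w)$. For real $z<b_-$ we have $\fm<0$ and thus $\phi<0$. Then both $z-N$ and its Schur complement are negative definite, so $A[w]\succ zI$. This proves (a). Moreover,
\begin{equation}\label{eq:Z}
Z(w)=z_d(w)I+\eps\,\frac{\Psi}{\partial_z\phi_d}(z_d(w),w)+O_P(\eps^2),
\end{equation}
uniformly on a complex neighborhood of $w$. By Cauchy's estimates, \eqref{eq:Z} may be differentiated.

Given $G$, any linear combination of the entries of $\Psi$ and of its derivatives is a constant plus a centered Gaussian quadratic form of operator norm $O(\eps)$. It is therefore asymptotically normal. At $z=z_d(w)$, the conditional mean of $\lambda m\Psi$ tends to $T$, and different entries on or above the diagonal are uncorrelated. With $x_j=\langle\pi,\tilde\pi\rangle_j$, Lemma~\ref{lem:traces} shows that the covariance kernel of an off-diagonal entry tends to
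\[
\lambda^2m\tilde m\,\lim\ntr(\Sigma\cB\Sigma\tilde\cB)=\lambda^2\Big[x_0+2x_1+x_2+\frac{(x_1+x_2)^2}{1-x_2}\Big]=\cK(w,\tilde w).
\]
For a diagonal entry the kernel is twice as large. These limits are locally uniform in complex weights, so their derivatives converge too. This proves (b).
\end{proof}

\begin{lemma}[\textbf{Isotropy}]\label{lem:iso}
Let $P$ be a fixed finite product of factors of the form $C_l$ or $g(A[w])$, with $g$ continuous. Then $(Q^\top PQ)^\circ=o_P(1)$. The same holds if one or both copies of $Q$ are replaced by matrices $E(w)$ with admissible $w$.
\end{lemma}

\begin{proof}
Suppose first that all factors are of the form $C_l$. Then $Q^\top PQ$ is a finite sum of products of matrices $\frac1dSBS^\top$, where $B$ depends only on $G$ and $\|B\|=O_P(1)$. Each of these equals $\ntr(\Sigma B)I+o_P(1)$. Polynomial approximation handles the factors $g(A[w])$. By Proposition~\ref{prop:block}(a), the projector $\Pi(w)$ is such a factor, and $E(w)=\Pi(w)Q/\sqrt{\rho(w)}+o_P(1)$.
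\end{proof}

\subsection{Efficient-excess decomposition}

From now on $E,\Pi,Z$ and $z_0$ stand for $E(w),\Pi(w),Z(w)$ and $z(w)$ at $w=w(\lambda)$, and $b_\pm$ refer to these weights. Define
\[
\nu_p=\nu^2p_*+\frac{p\nu}{\lambda},\qquad
H_p=\frac{\sqrt d}{\nu_p}\Big(E^\top\big(A'+\tfrac p\lambda A\big)E\Big)^\circ,\qquad H_\infty=\frac{\sqrt d}{\nu}Z^\circ .
\]
Write $H_*=H_{p_*}$. Directly from the definitions, $\nu_0=\sigma_*^{-2}$ and
\begin{equation}\label{eq:mix}
H_*=rH_0+(1-r)H_\infty,\qquad H_p=H_*+u_p(H_\infty-H_*).
\end{equation}

\begin{lemma}[\textbf{Efficient-excess decomposition}]\label{lem:decomp}
The weights $w(\lambda)$ are admissible, with $\rho=r$, $m=1-r$ and $m'=-rp_*/\lambda$. Jointly in $p\in[0,\infty]$,
\begin{equation}\label{eq:decomp}
H_p\ \Rightarrow\ \underbrace{T+\sigma_*\cG_1}_{\text{efficient part}}+\underbrace{u_p\,\sigma_{\rm ex}\,\cG_2}_{\text{excess part}} .
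\end{equation}
For every admissible $w$, corresponding off-diagonal entries of the limits of $H(w)$ and $H_*$ have covariance $\sigma_*^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the curve $w(\theta)$.} With $s=\theta(1-m)$ we have
\[
\pi_l(\theta)=\frac{\lambda(\theta-s)c_l}{v_l(v_l+s)} .
\]
At $\theta=\lambda$, \eqref{eq:r} gives $s=\lambda r$ and $m=1-r$. Write $\pi=\pi(\lambda)$. Then $\langle\pi,\pi\rangle_2=\chi<1$, which is admissibility. Introduce the probability vector
\[
\pi^*_l=\frac{\lambda^2(1-r)^2c_l}{\chi\,(v_l+\lambda r)^2}.
\]
Since $\pi_l\,\lambda r/(v_l+\lambda r)=\pi_l-\chi\pi_l^*/(1-r)$, differentiation gives $\lambda r(1-r)\pi'=(r-s')\pi+s'\chi\pi^*$. The entries of $\pi'$ sum to zero. Hence
\begin{equation}\label{eq:piprime}
s'=\frac r{1-\chi},\qquad m'=-\frac{rp_*}\lambda,\qquad \pi+\frac{\lambda(1-r)}{p_*}\pi'=\pi^* .
\end{equation}

\emph{Step 2: the kernel.} For two admissible weights with probability vectors $\hat\pi,\tilde\pi$, put $x_j=\langle\hat\pi,\tilde\pi\rangle_j$ and $e=x_2+rx_1-(1-r)$. Since $\pi_lv_l(v_l+\lambda r)/(\lambda^2c_l)=1-r$ for every $l$, the number $e$ vanishes whenever $\hat\pi$ or $\tilde\pi$ equals $\pi$. Also $1-x_2=r(1+x_1)-e$. It follows that $\rho(w(\theta))=r+O((\theta-\lambda)^2)$. Thus $\nu(w(\lambda))=\nu$, and the derivative of $\nu(w(\theta))$ is $-\nu m'/m=\nu_0$. Expanding $\cK$ in $e$ gives
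\begin{equation}\label{eq:kernel}
\nu^2\cK=\langle\hat\pi,\tilde\pi\rangle_*-1+O(e^2),\qquad
\langle\hat\pi,\tilde\pi\rangle_*:=\sum_l\frac{\hat\pi_l\tilde\pi_l(v_l+\lambda r)^2}{\lambda^2(1-r)^2c_l}.
\end{equation}
Note that $\langle\pi,\pi\rangle_*=\kappa$, and that $\langle\pi^*,\tilde\pi\rangle_*=1/\chi$ for every probability vector $\tilde\pi$.

\emph{Step 3: the derivative of $Z$.} The matrix $\Omega=E^\top E'$ is skew-symmetric, and $Z'=E^\top A'E+[Z^\circ,\Omega]$. Let $R$ be the inverse of $z_0-A$ on the range of $I-\Pi$, extended by zero. By Proposition~\ref{prop:block}(a), it is a fixed continuous function of $A$. Differentiating $A(\theta)E(\theta)=E(\theta)Z(\theta)$ gives $(I-\Pi)E'=RA'E+o_P(1)$. Therefore
\[
Q^\top E'=Q^\top E\,\Omega+Q^\top RA'E+o_P(1).
\]
The left side is symmetric because $Q^\top E(\theta)$ is. Taking skew parts and using Lemma~\ref{lem:iso} gives $\Omega=o_P(1)$. Hence $H_0=\sqrt d\,(Z')^\circ/\nu_0+o_P(1)$.

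\emph{Step 4: conclusion.} By Proposition~\ref{prop:block}(b), Step 3 and \eqref{eq:mix}, we have jointly
\[
H_\infty\Rightarrow T+\cF^\circ,\qquad H_*\Rightarrow T+\Big(\cF+\frac{\lambda(1-r)}{p_*}\cF'\Big)^\circ .
\]
The term $O(e^2)$ in \eqref{eq:kernel} vanishes to second order in each argument at $\pi$, so it does not contribute to the covariances that we need. By \eqref{eq:piprime}, these are obtained from $\nu^{-2}(\langle\cdot,\cdot\rangle_*-1)$ by inserting $\pi$ for $H_\infty$ and $\pi^*$ for $H_*$. Thus, off the diagonal, the limit of $H_\infty$ has variance $(\kappa-1)/\nu^2=\sigma_*^2+\sigma_{\rm ex}^2$. The limit of $H_*$ has variance $\sigma_*^2$, and its covariance with the limit of any $H(w)$ is also $\sigma_*^2$. So $H_\infty-H_*$ is asymptotically independent of $H_*$, with variance $\sigma_{\rm ex}^2$. Now \eqref{eq:mix} yields \eqref{eq:decomp}.
\end{proof}

\section{Generalized Power Method}

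Algorithm~\ref{alg} applies GPM \cite{JNRS} to \eqref{eq:fp}. For fixed $p\in[0,\infty)$ and $\alpha\ge0$, it uses the matrices
\begin{equation}\label{eq:M}
M(\theta)=(\theta/\lambda)^p\big(A(\theta)-\gamma(\theta)I\big)+\alpha I,\qquad \gamma(\theta)=\sum_l\frac{n_l}dw_l(\theta).
\end{equation}
The case $p=0$ is the algorithm of \cite{WJLS}, with the matrices and the step size parameter multiplied by $n/d$.

\begin{algorithm}[!htbp]
\caption{GPM for Problem \eqref{eq:fp}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $M(\lambda_1),\dots,M(\lambda_K)$ and admissible weights $w$
\State let $X^0$ consist of the $K$ leading eigenvectors of $A[w]$
\For{$j=0,1,2,\dots$}
\State let $X^{j+1}$ be the orthonormal polar factor of $Y^j=[M(\lambda_1)x_1^j,\dots,M(\lambda_K)x_K^j]$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Initialization} The choice $w_l=v_l$ is ordinary PCA, which is used in \cite{WJLS}. The choice $w=w(\lambda)$ gives $X^0=\hat X_\infty$ and is always admissible.

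\paragraph{A two-step alternative} One may instead compute any orthonormal basis $\bar E$ of the leading eigenspace of $A$ and return
\begin{equation}\label{eq:twostep}
\bar E\ \cU\big(\bar E^\top(\lambda A'+pA)\bar E\big)=E\,\cU(H_p).
\end{equation}
This does not use $T$. Theorem~\ref{thm:law} shows that it is asymptotically equal to $\hat X_p$.

\section{Theoretical Analysis and Main Results}

We proceed in three stages. We first reduce \eqref{eq:fp} to the quadratic problem with orthogonality constraint
\begin{equation}\label{eq:qpoc}\tag{QPOC}
\max_{O\in\mathrm O(K)}\ \tr(O^\top H_pOT).
\end{equation}
A problem of this form is the population part in \cite{WJLS}. Here its data matrix remains random in the limit. We then compute the posterior law of $Q$, which yields the minimax risk. Finally, we show that GPM follows the gradient flow of \eqref{eq:qpoc}.

\subsection{Reduction to a random QPOC}

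Complete $E$ to an orthogonal matrix $[E,E_\perp]$, and let subscripts $1,2$ denote blocks in this basis. By the polar decomposition of $E^\top X$, every $X\in\St(d,K)$ can be written as
\begin{equation}\label{eq:coord}
X=(EC_\Xi+E_\perp\Xi)\,O,\qquad C_\Xi=(I-\Xi^\top\Xi)^{1/2},\qquad O\in\mathrm O(K).
\end{equation}
We always write $\Gamma=OTO^\top$. Let $M=M(\lambda)$ and $\zeta=\tr(M_{11})/K$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
M(\lambda_k)=M+\eps t_kM'+\tfrac12\eps^2t_k^2M''+O_P(\eps^3).
\end{equation}

\begin{lemma}[\textbf{Block structure}]\label{lem:struct}
There are constants $\zeta_0>0$ and $\vartheta\in(0,1)$ such that the following hold.\\
{\rm(a)} $M_{12}=0$, $M_{11}=\zeta I+O_P(\eps)$, $\zeta\to\zeta_0$ and $\|M_{22}\|\le\vartheta\zeta$.\\
{\rm(b)} $(M'_{11})^\circ=\eps\nu_pH_p$.\\
{\rm(c)} The matrix $B=M'_{12}(\zeta-M_{22})^{-1}M'_{21}+\frac12M''_{11}$ satisfies $B^\circ=o_P(1)$.
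\end{lemma}

\begin{proof}
The law in Fact~\ref{fact:mp} has mean $\gamma_0=\lim\gamma(\lambda)$. Its free cumulants are nonnegative, and hence so are all its central moments. This forces $\gamma_0-b_-\le b_+-\gamma_0$. By Proposition~\ref{prop:block}, $\|M_{22}\|\le b_+-\gamma_0+\alpha+o_P(1)$, whereas $\zeta\to\zeta_0=z_0-\gamma_0+\alpha$ and $Z^\circ=O_P(\eps)$. This gives (a). Part (b) is the definition of $H_p$, and (c) follows from Lemma~\ref{lem:iso}.
\end{proof}

\begin{theorem}[\textbf{Limit law}]\label{thm:law}
For every $p\in[0,\infty]$ we have $d_F(\hat X_p,E\,\cU(H_p))=o_P(1)$. Consequently, up to column signs,
\[
Q^\top\hat X_p\ \Rightarrow\ \sqrt r\ \cU(T+\sigma_p\cG).
\]
\end{theorem}

\begin{proof}
For $p=\infty$ the distance is zero, so let $p<\infty$. Up to a constant, the objective in \eqref{eq:fp} is $F(X)=\sum_kx_k^\top M(\lambda_k)x_k$. By \eqref{eq:taylor}, Lemma~\ref{lem:struct} and $\tr\Gamma=0$, there is a constant $c>0$ such that, uniformly in $X$,
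\[
F(X)\le\tr M_{11}-c\|\Xi\|_F^2+O_P(\eps\|\Xi\|_F+\eps^2).
\]
On the other hand, $F(E)=\tr M_{11}+O_P(\eps^2)$. So every maximizer has $\Xi=\eps\xi$ with $\xi=O_P(1)$. Put
\begin{equation}\label{eq:xi}
\xi_\Gamma=(\zeta-M_{22})^{-1}M'_{21}\Gamma .
\end{equation}
Expanding $F$ and completing the square gives, uniformly for bounded $\xi$,
\[
\frac{F(X)-\tr M_{11}}{\eps^2}=\nu_p\tr(H_p\Gamma)-\tr\big[(\xi-\xi_\Gamma)^\top(\zeta-M_{22})(\xi-\xi_\Gamma)\big]+\tr(B\Gamma^2)+O_P(\eps).
\]
The second term is nonpositive and vanishes at $\xi=\xi_\Gamma$. By Lemma~\ref{lem:struct}(c), the third is independent of $O$ up to $o_P(1)$. Thus the factor $O$ of $\hat X_p$ solves \eqref{eq:qpoc} up to $o_P(1)$ in value. If $H_p$ has simple spectrum, the only solution of \eqref{eq:qpoc} up to signs is $\cU(H_p)$. The limit \eqref{eq:decomp} has simple spectrum almost surely, so the first claim follows by compactness. The second follows from $Q^\top E\to\sqrt r\,I$ and \eqref{eq:decomp}.
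\end{proof}

The estimator of \cite{HYFB} uses the $k$-th eigenvector of $A(\lambda_k)$ for the $k$-th component. By \eqref{eq:Z}, we have $Z(w(\lambda_k))^\circ=Z^\circ+O_P(\eps^2)$. Since also $E(w(\lambda_k))=E+O_P(\eps)$, this variant equals $\hat X_\infty$ up to $o_P(1)$.

\subsection{Posterior law and minimax risk}

For a traceless symmetric $H$, let $\mu_H$ be the law on $\mathrm O(K)$ whose density with respect to Haar measure is proportional to
\[
\exp\big(\tr(HOTO^\top)/(2\sigma_*^2)\big).
\]
It is the conditional law of a Haar matrix $O$ given $OTO^\top+\sigma_*\cG=H$. Define
\[
h(U,H)=\int\sum_k|(U^\top O)_{kk}|\,d\mu_H(O),\qquad
\mathcal R_*=2K-2\sqrt r\ \EE\max_{U\in\mathrm O(K)}h(U,T+\sigma_*\cG).
\]
An estimator is any $\St(d,K)$-valued function of the data and of independent randomness.

\begin{theorem}[\textbf{Exact minimax risk}]\label{thm:minimax}
We have
\[
\lim_{d\to\infty}\ \inf_{\hat X}\ \sup_{Q\in\St(d,K)}\EE\,d_F^2(\hat X,Q)=\mathcal R_* .
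\]
For $K=2$, the limit is attained by $\hat X_{p_*}$. For general $K$, it is attained by $\hat X_{p_*}U$, where $U\in\mathrm O(K)$ depends only on the eigenvalues of $H_*$. If $L\ge2$ and $p\in[0,\infty]$ differs from $p_*$, then the limiting risk of $\hat X_p$ is strictly larger than $\mathcal R_*$. In particular, this holds for the MLE and for optimally weighted PCA.
\end{theorem}

The main step is a description of the posterior. Let $\PP_T$ be the joint law of a Haar-distributed $Q$ and the data. By orthogonal invariance, the preceding results hold under $\PP_T$. Let $\bar E$ be an orthonormal basis of the range of $\Pi$ chosen without knowledge of $Q$. Write $Q$ as in \eqref{eq:coord} with respect to this basis:
\[
Q=(\bar EC_\Xi+E_\perp\Xi)\,O .
\]
Then $E=\bar EO$. The matrices $\bar H_p=OH_pO^\top$ are observable, since they arise by using $\bar E$ in the definition of $H_p$.

\begin{proposition}[\textbf{Posterior law}]\label{prop:post}
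The following hold under $\PP_T$.\\
{\rm(a)} Every estimator $X$ satisfies $X^\top Q=\sqrt r\,X^\top E+o_P(1)$.\\
{\rm(b)} The conditional law of $O$ given the data and $\bar E$ is within total variation distance $o_P(1)$ of $\mu_{\bar H_*}$.
\end{proposition}

\begin{proof}
The statements do not depend on the choice of $\bar E$. We take the eigenvectors of $A$, with eigenvalues $z_1,\dots,z_K$. In this proof, blocks refer to $[\bar E,E_\perp]$.

\emph{Step 1: change of measure.} Let $\PP_0$ be the joint law when $T$ is replaced by $0$, and let $\cL=d\PP_T/d\PP_0$. This is a product of $nK$ ratios of one-dimensional Gaussian densities whose variances differ by a factor $1+O(\eps)$. Hence $\cL^2$ and $\cL^{-1}$ have bounded expectations under $\PP_0$. The two laws are mutually contiguous, so $o_P$ and $O_P$ mean the same under both.

\emph{Step 2: the posterior under $\PP_0$.} As is usual for spherical integrals (see, e.g., \cite{GM}), we compare it with a Gaussian law. Under Haar measure, $O$ is Haar and independent of $\Xi$, and $\Xi$ has the law of a $(d-K)\times K$ block of $Q$. By \cite[Chapter 7]{Eaton}, its density is proportional to
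\[
\omega(\Xi)=\det(I-\Xi^\top\Xi)^{-1/2}\,\mathbf 1_{\|\Xi\|<1}.
\]
If $\xi_k$ denotes the $k$-th column of $\Xi$, the likelihood $\exp(\frac d2\tr Q^\top AQ)$ is proportional to $\exp(-\frac d2\sum_k\xi_k^\top(z_k-A_{22})\xi_k)$. So, given the data, $O$ is still Haar and independent of $\Xi$. The law of $\Xi$ is proportional to $\omega\,d\cN$, where under $\cN$ the $\xi_k$ are independent centered Gaussian vectors with covariances $\frac1d(z_k-A_{22})^{-1}$.

The traces of these covariances tend to $\fm(z_0,w(\lambda))=1-r$. Thus, under $\cN$, the matrix $\Xi^\top\Xi$ lies in any fixed neighborhood of $(1-r)I$ except with probability exponentially small in $d$. To control $\omega$ on the exceptional event, write
\[
\det(I-\Xi^\top\Xi)=\prod_k(1-\xi_k^\top P_k\xi_k),\qquad P_k=\Big(I-\sum_{j<k}\xi_j\xi_j^\top\Big)^{-1}.
\]
When $\|\Xi\|<1$, all factors are positive and $P_k\succ0$. Given the earlier columns and the direction of $\xi_k$, the variable $\xi_k^\top P_k\xi_k$ is a multiple of a chi-square variable with $d-K$ degrees of freedom. Its density on $[\frac12,1]$ is $O(\sqrt d)$, whatever the multiple. Integrating one column at a time gives $\EE_\cN\,\omega^{3/2}=O(d^{K/2})$. By H\"older's inequality, $\omega\to r^{-K/2}$ in $L^1(\cN)$. Hence the posterior of $\Xi$ is within total variation distance $o_P(1)$ of $\cN$.

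In particular, $C_\Xi\to\sqrt r\,I$, and $X^\top E_\perp\Xi=O_P(\eps)$ for every estimator $X$. This proves (a).

\emph{Step 3: the likelihood ratio.} Up to a deterministic constant,
\[
2\log\cL=\sqrt d\,\tr(TQ^\top A'Q)+\tfrac12\tr(T^2Q^\top A''Q)+o_P(1).
\]
The second term tends to a constant by the law of large numbers. Write $A'_{11}=aI+\eps\nu_0\bar H_0$. We use $C_\Xi^2+\Xi^\top\Xi=I$, $\tr\Gamma=0$ and $A'_{12}\Xi=O_P(\eps)$. Again up to a deterministic constant, we get
\begin{equation}\label{eq:LR}
2\log\cL=r\nu_0\tr(\Gamma\bar H_0)+\mathcal J+o_P(1),\qquad
\mathcal J=\sqrt d\,\tr\Big(\Gamma\big[2\sqrt rA'_{12}\Xi+\Xi^\top(A'_{22}-a)\Xi\big]\Big).
\end{equation}

Fix the data and $O$. Under $\cN$, the variable $\mathcal J$ is a polynomial of degree two in $O(d)$ standard Gaussian variables. Its linear part has norm $O_P(1)$, and its quadratic part has operator norm $O_P(\eps)$. Gaussian integration gives, for fixed $s$ and uniformly in $O$,
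\begin{equation}\label{eq:mgf}
\log\EE_\cN\, e^{s\mathcal J}=s\,\EE_\cN\mathcal J+\tfrac12s^2\,\mathrm{Var}_\cN\mathcal J+O_P(\eps).
\end{equation}
With $R_{22}=(z_0-A_{22})^{-1}$, the variance equals
\[
4r\tr(\Gamma^2A'_{12}R_{22}A'_{21})+2\tr(\Gamma^2)\,\ntr\big[((A'_{22}-a)R_{22})^2\big]+o_P(1).
\]
By Lemma~\ref{lem:iso}, it is independent of $O$ up to $o_P(1)$. For the mean, let $\varphi(z)=\ntr[(A'_{22}-a)(z-A_{22})^{-1}]$. Since $\tr\Gamma=0$ and $\sqrt d\,\diag(z_k)^\circ=\nu\bar H_\infty$, expanding $\varphi$ around the average of the $z_k$ gives
\[
\EE_\cN\mathcal J=\sqrt d\sum_k\Gamma_{kk}\,\varphi(z_k)=\nu\,\partial_z\varphi(z_0)\tr(\Gamma\bar H_\infty)+o_P(1).
\]
The matrices $A,A'$ differ from $0\oplus N$ and $0\oplus N'$ by matrices of bounded rank and norm. Also, $a=\tr(Z')/K$ tends to the derivative $z'$ of $z(w(\theta))$, by \eqref{eq:Z}. Since $\ntr(z-N)^{-1}$ converges together with its derivatives,
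\[
\partial_z\varphi(z_0)=-\ntr\big[(N'-a)(z_0-N)^{-2}\big]+o_P(1)\ \to\ -(\partial_\theta\fm+z'\partial_z\fm)=-m'=\frac{rp_*}{\lambda}.
\]
As $\nu rp_*/\lambda=(1-r)\nu_0$, we conclude from \eqref{eq:mix} that
\begin{equation}\label{eq:score}
r\nu_0\tr(\Gamma\bar H_0)+\EE_\cN\mathcal J=\tr(\Gamma\bar H_*)/\sigma_*^2+o_P(1).
\end{equation}

\emph{Step 4: conclusion.} The posterior under $\PP_T$ is the posterior under $\PP_0$ tilted by $\cL$. Compare it with $\mathrm{Haar}\otimes\cN$ tilted by $\exp(\frac12r\nu_0\tr(\Gamma\bar H_0)+\frac12\mathcal J)$. The base measures are within total variation distance $o_P(1)$ by Step 2. By Step 1 and \eqref{eq:mgf}, each tilt has a tight logarithm and a conditional second moment that is $O_P(1)$ under its own base measure. By \eqref{eq:LR}, their ratio is a constant times $1+o_P(1)$. So the tilted laws are within total variation distance $o_P(1)$. Integrating out $\Xi$ with \eqref{eq:mgf} and \eqref{eq:score} proves (b).
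\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Choose $\bar E$ uniformly among the orthonormal bases of the range of $\Pi$. Then $O$ is Haar and independent of $Q$ and the data. By Lemma~\ref{lem:decomp},
\[
(O,\bar H_*,\bar H_p)\Rightarrow(O,\ H,\ H+u_p\sigma_{\rm ex}\cG_2),\qquad H=OTO^\top+\sigma_*\cG_1 .
\]
The loss is bounded. By Proposition~\ref{prop:post}, the Bayes risk of any sequence of estimators $X$ is therefore
\begin{equation}\label{eq:bayes}
2K-2\sqrt r\ \EE\,h(\bar E^\top X,\bar H_*)+o(1).
\end{equation}
The function $h(\cdot,H)$ is convex and $\|\bar E^\top X\|\le1$. The extreme points of the unit ball of the operator norm are the orthogonal matrices. Moreover, $\max_{U\in\mathrm O(K)}h(U,H)$ is a continuous function of the eigenvalues of $H$. Hence \eqref{eq:bayes} is at least $\mathcal R_*+o(1)$.

Let $U$ be a measurable maximizer of $h(\cdot,D)$, where $D$ is the diagonal matrix of the ordered eigenvalues of $H_*$. Then $X=\bar E\,\cU(\bar H_*)U$ attains the bound. By orthogonal invariance its risk does not depend on $Q$, so it is asymptotically minimax. Any choice of signs in $\cU(\bar H_*)$ gives the same value of $h$, so Theorem~\ref{thm:law} allows us to replace $X$ by $\hat X_{p_*}U$.

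Let $K=2$. Under $\mu_D$, the angle $\psi\in\mathbb R/\pi\mathbb Z$ of the first column of $O$ has density proportional to $\exp(c\cos2\psi)$ with $c\ge0$. If the first column of $U$ has angle $\psi_0$, then $h(U,D)=2\,\EE|\cos(\psi-\psi_0)|$. Both the density and $|\cos|$ are symmetric and decreasing on this circle. By the rearrangement inequality, $\psi_0=0$ is optimal, so we may take $U=I$.

Finally, let $L\ge2$ and $p\ne p_*$. Then $u_p\sigma_{\rm ex}\neq0$ by \eqref{eq:cs}. The limiting risk of $\hat X_p$ is
\[
2K-2\sqrt r\ \EE\,h\big(\cU(H+u_p\sigma_{\rm ex}\cG_2),H\big).
\]
Given $H$, the first argument has full support in $\mathrm O(K)$ up to signs. So this risk can equal $\mathcal R_*$ only if $h(\cdot,H)$ is constant on $\mathrm O(K)$ for almost every $H$. That fails on an open set of matrices $H$ with large eigenvalue gaps, because $\mu_H$ then concentrates at $\cU(H)$.
\end{proof}

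\subsection{Estimation performance of GPM}

We can now describe the iterates of Algorithm~\ref{alg}. Consider Brockett's flow \cite{Brockett}
\begin{equation}\label{eq:flow}
\frac{dO}{d\tau}=\frac{\nu_p}{2\zeta_0}\,[H_p,OTO^\top]\,O,\qquad O(0)=\cU(H(w)).
\end{equation}
It is a gradient flow of \eqref{eq:qpoc}. If $H_p$ has simple spectrum, the objective is a Morse function whose only local maximizer, up to signs, is $\cU(H_p)$. This maximizer is exponentially stable and attracts almost every initial point; see \cite{Brockett} and \cite[Chapter 2]{HM}.

\begin{theorem}[\textbf{Estimation performance}]\label{thm:gpm}
Let $p\in[0,\infty)$ and $\alpha\ge0$, let $w$ be admissible, and put $j_0=\lceil\log^2d\rceil$. The iterates of Algorithm~\ref{alg} satisfy
\[
\sup_{j\ge j_0}d_F\big(X^j,E\,O(j/d)\big)=o_P(1),\qquad \limsup_{j\to\infty}d_F(X^j,\hat X_p)=o_P(1).
\]
In particular, uniformly in $j\ge j_0$,
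\[
d_F^2(X^j,Q)=2K-2\sqrt r\sum_k|O(j/d)_{kk}|+o_P(1).
\]
\end{theorem}

\begin{proof}
Let $(\Xi^j,O^j)$ be the coordinates \eqref{eq:coord} of $X^j$, and put $U=\cU(H(w))$. Unless $j$ is said to be fixed, error terms are uniform in $j$.

\emph{Step 1: the subspace converges quickly.} Propositions~\ref{prop:block}(a) and~\ref{prop:post}(a), with orthogonal invariance, give $E^\top X^0=\sqrt{\rho(w)/r}\,U+o_P(1)$. So $\Theta^j=E_\perp^\top X^j(E^\top X^j)^{-1}$ is bounded for $j=0$. The matrices $X^{j+1}$ and $Y^j=MX^j+O_P(\eps)$ have the same column space. By Lemma~\ref{lem:struct}(a), we thus have $\Theta^{j+1}=M_{22}\Theta^j/\zeta+O_P(\eps)$ as long as $\|\Theta^j\|\le\|\Theta^0\|+1$. By induction, for all $j$,
\begin{equation}\label{eq:fast}
\|\Xi^j\|\le\|\Theta^j\|\le\vartheta^j\|\Theta^0\|+O_P(\eps).
\end{equation}

\emph{Step 2: the basis does not move before time $j_0$.} For fixed $j$, Lemma~\ref{lem:iso} shows that the Gram matrix of $M^jX^0$ is scalar up to $o_P(1)$. It is bounded below because $E^\top M^jX^0=\zeta_0^j\sqrt{\rho(w)/r}\,U+o_P(1)$. By induction, $X^j$ is a positive multiple of $M^jX^0$ up to $o_P(1)$. Hence $O^j=U+o_P(1)$ for fixed $j$. Next, $Y^j=\zeta X^j+O_P(\|\Xi^j\|+\eps)$, so \eqref{eq:fast} gives $O^{j+1}-O^j=O_P(\vartheta^j+\eps)$. Summing from a large fixed index up to $j_0$ shows that $O^{j_0}=U+o_P(1)$.

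\emph{Step 3: one slow step.} For $j\ge j_0$, \eqref{eq:fast} gives $\Xi^j=\eps\xi^j$ with $\xi^j=O_P(1)$. Drop the index $j$ and mark the next iterate by $+$. By \eqref{eq:taylor}, the two blocks of $YO^\top$ are
\begin{align*}
Y_1&=M_{11}C_\Xi+\eps M'_{11}\Gamma+\eps^2M'_{12}\xi\Gamma+\tfrac12\eps^2M''_{11}\Gamma^2+O_P(\eps^3),\\
Y_2&=\eps(M_{22}\xi+M'_{21}\Gamma)+O_P(\eps^2).
\end{align*}
The term $M_{11}C_\Xi=M_{11}-\frac12\eps^2\zeta\,\xi^\top\xi+O_P(\eps^3)$ is symmetric up to $O_P(\eps^3)$. Write $\skw(P)=\frac12(P-P^\top)$. By Lemma~\ref{lem:struct}(b), (c) and \eqref{eq:xi},
\[
\skw(Y_1)=\eps^2\Big(\frac{\nu_p}2[H_p,\Gamma]+\skw\big(M'_{12}(\xi-\xi_\Gamma)\Gamma\big)+o_P(1)\Big).
\]
By the definition of $X^+$, there is a positive definite $P=\zeta I+O_P(\eps)$ with
\[
Y_1=C_{\Xi^+}\,O^+O^\top P,\qquad Y_2=\Xi^+\,O^+O^\top P .
\]
So $O^+O^\top$ is the orthogonal polar factor of $C_{\Xi^+}^{-1}Y_1$. This matrix equals $\zeta I+O_P(\eps)$. Its skew part is $\skw(Y_1)+O_P(\eps^3)$, because $C_{\Xi^+}^{-1}-I$ is symmetric and $O_P(\eps^2)$. Therefore
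\[
O^+O^\top=I+\skw(Y_1)/\zeta+O_P(\eps^3),\qquad \xi^+=(M_{22}\xi+M'_{21}\Gamma)/\zeta+O_P(\eps).
\]
These relations give $\|\xi^+-\xi_{\Gamma^+}\|\le\vartheta\|\xi-\xi_\Gamma\|+O_P(\eps)$. Consequently,
\begin{equation}\label{eq:euler}
O^{j+1}=O^j+\frac1d\Big(\frac{\nu_p}{2\zeta_0}[H_p,\Gamma^j]O^j+o_P(1)+O_P(\vartheta^{j-j_0})\Big),\qquad j\ge j_0.
\end{equation}
This is a perturbed Euler scheme for \eqref{eq:flow}. By Gronwall's inequality and Step 2, it follows the flow up to $o_P(1)$ on every bounded interval of $\tau=j/d$.

\emph{Step 4: all times.} Let $\mathcal O$ be the set of pairs $(H_p,H(w))$ with simple spectra for which \eqref{eq:flow} converges to $\cU(H_p)$. It is open, has full Lebesgue measure, and contains every pair of equal matrices with simple spectrum. The limit law of the pair is Gaussian. If it is nondegenerate, it has a density. If it is degenerate, the two noise matrices are proportional. They are then equal, since by Lemma~\ref{lem:decomp} both have covariance $\sigma_*^2>0$ with the limit of $H_*$. In either case $\mathcal O$ has limiting probability one.

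At the cost of an arbitrarily small probability, we may thus restrict the pair to a compact subset of $\mathcal O$. On this subset, the flow enters any given neighborhood of the maximizer within a bounded time. Near the maximizer, it halves the distance to it within a fixed time $\tau_1$. Applying Gronwall's inequality to \eqref{eq:euler} on consecutive windows of length $\tau_1$ proves the first claim. It also gives $\limsup_jd_F(X^j,E\,\cU(H_p))=o_P(1)$, and Theorem~\ref{thm:law} completes the proof.
\end{proof}

We add four comments.
\begin{enumerate}
\item[i)] Since $u_0=-(1-r)/r$, the variances in \eqref{eq:sigma} satisfy \eqref{eq:intro}. For $K=2$, the loss of $\hat X_p$ converges in law to
\[
4-4\sqrt r\,\cos\Big(\tfrac12\arg\big(t_1+\sigma_p(g_1+\mathrm ig_2)\big)\Big),
\]
with $g_1,g_2$ independent standard normal. This is strictly increasing in $\sigma_p$. Hence, for $K=2$ and $L\ge2$, the MLE has smaller limiting risk than optimally weighted PCA exactly when $r>1/2$.

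\item[ii)] GPM has two time scales. After $j_0$ iterations it has found the subspace, but it keeps the basis of its initialization as long as $j=o(d)$. It reaches the basis of $\hat X_p$ on the scale of $d$ iterations. The two-step formula \eqref{eq:twostep} avoids this slow phase.

\item[iii)] Let $K=2$, $L\ge2$, $p=0$ and $X^0=\hat X_\infty$. Identify traceless symmetric matrices with vectors in the plane. The flow turns $\Gamma$ along the shorter arc from the direction of $H_\infty$ to that of $H_0$. By \eqref{eq:mix}, it crosses the direction of $H_*$ at a finite time $\tau_*$, which can be computed from the data. So GPM stopped after $\lfloor\tau_*d\rfloor$ iterations is asymptotically minimax, while its limit is not.

\item[iv)] The inefficiency is an incidental-parameter effect in the sense of Neyman and Scott \cite{NeySco}. The MLE maximizes over the $K(d-K)$ coordinates $\Xi$. Integrating over them instead produces the term $(1-r)H_\infty$ in \eqref{eq:score}. If all $c_l$ are multiplied by a factor tending to infinity, then $r\to1$ and $\sigma_0/\sigma_*\to1$, in agreement with classical efficiency.
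\end{enumerate}

Our last result shows that the effect can be complete, even when the subspace is estimated almost perfectly.

\begin{corollary}[\textbf{Loss of resolution}]\label{cor:collapse}
For every $K\ge2$ and $\delta>0$, there is a model with $L=2$ and $r>1-\delta$ in which the following hold.\\
{\rm(a)} Ordinary PCA and $\hat X_{p_*}$ have limiting risk less than $\delta$.\\
{\rm(b)} For $p\in\{0,\infty\}$, the limit law of $Q^\top\hat X_p/\sqrt r$ is, up to column signs, within total variation distance $\delta$ of Haar measure on $\mathrm O(K)$.\\
{\rm(c)} Algorithm~\ref{alg} with $p=0$ and any $\alpha\ge0$, started at ordinary PCA, satisfies $\limsup_jd_F(X^j,\hat X_0)=o_P(1)$.
\end{corollary}

\begin{proof}
Take $\lambda=v_1=1$, $c_1>1$ and $c_2=v_2=\eta$, and let $\eta\to0$. Equation \eqref{eq:r} reads
\[
(1-r)\Big(\frac{c_1}{1+r}+\frac1{\eta+r}\Big)=1 .
\]
So $r$ tends to some $r_0\in(\frac{c_1-1}{c_1+1},1)$, and $\chi\to c_1(1-r_0)^2/(1+r_0)^2>0$. Meanwhile $\kappa=c_1+1/\eta\to\infty$. Thus $\sigma_*$ stays bounded, while $\sigma_0,\sigma_\infty\to\infty$.

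Ordinary PCA has $w=(1,\eta)$. For these weights, $m\to1/(c_1+1)$, $\pi_2=O(\eta)$ and $\langle\pi,\pi\rangle_j\to1/c_1$ for $j=0,1,2$. Hence $w$ is admissible for small $\eta$, we have $\rho(w)\to\frac{c_1-1}{c_1+1}$, and $\cK(w,w)$ stays bounded. By Proposition~\ref{prop:block}, its overlap matrix has the limit law of $\sqrt{\rho(w)}\,\cU(T+\cK(w,w)^{1/2}\cG)$.

Choose $c_1$ large, and then choose $T$ with large gaps. Then $r>1-\delta$ and (a) holds for all small $\eta$. As $\eta\to0$, the law of $T/\sigma_p+\cG$ tends to that of $\cG$ in total variation for $p\in\{0,\infty\}$. Since $\cU(\cG)$ is Haar up to signs, Theorem~\ref{thm:law} gives (b). Part (c) follows from Theorem~\ref{thm:gpm}.
\end{proof}

Informally, the few clean samples have latent scores whose empirical covariance is noticeably anisotropic. The subspace is therefore estimated more accurately in some directions than in others, and the likelihood mistakes better alignment for greater strength.

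\section{Numerical Illustration}

Table~\ref{tab} evaluates the formulas \eqref{eq:r} and \eqref{eq:sigma}; it does not report simulations. The first row uses the sample proportions and variances of the Gaussian experiment in \cite{WJLS}. There the excess variance of the MLE is only about one percent. The other rows start from homoscedastic data and add a small batch of clean samples. The batch improves both the overlap $r$ and the optimal variance $\sigma_*^2$. Nevertheless, it multiplies the variance of the MLE by about $3$ in the third row and by about $21$ in the fourth.

\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\toprule
$\lambda$ & $(c_l)$ & $(v_l)$ & $r$ & $p_*$ & $\sigma_*^2$ & $\sigma_0^2$ & $\sigma_\infty^2$\\
\midrule
$2$ & $(2,\,8)$ & $(1,\,6)$ & $0.745$ & $0.137$ & $3.40$ & $3.44$ & $3.69$\\
$1$ & $(3)$ & $(1)$ & $0.500$ & $0.500$ & $2.00$ & $2.00$ & $2.00$\\
$1$ & $(3,\,0.01)$ & $(1,\,0.01)$ & $0.688$ & $0.116$ & $1.76$ & $5.69$ & $20.9$\\
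$1$ & $(3,\,0.001)$ & $(1,\,0.001)$ & $0.690$ & $0.113$ & $1.79$ & $42.5$ & $203$\\
\bottomrule
\end{tabular}
\caption{Noise variances of the efficient statistic ($\sigma_*^2$), the MLE ($\sigma_0^2$) and optimally weighted PCA ($\sigma_\infty^2$).}
\label{tab}
\end{table}

\section{Concluding Remarks}

We found the exact limit on resolving nearly tied components in high-dimensional HPPCA. Under heteroscedastic noise, maximum likelihood always misses this limit, and so does GPM run to convergence. One scalar factor per quadratic form removes the excess noise.

Several questions remain. First, our results concern Gaussian data with all $K$ strengths in one cluster, and it would be useful to treat several clusters. Second, for $K\ge3$ we do not know whether the final rotation $U$ in Theorem~\ref{thm:minimax} can always be taken to be the identity. Third, the estimator \eqref{eq:twostep} needs $\lambda$ and the variances, and we have not analyzed the effect of estimating them.

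\end{document}
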